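# Stationary Gas Trees with Uncertain Loads: How Many Compressors Have to React?

Claude

*Autonomous unpublished manuscript*

We study stationary gas flow in a tree with one entry, pressure bounds, and compressors that multiply the pressure by a ratio. In the model of Gugat and Schuster the ratios are chosen before the load is known, whereas the inlet pressure may react to it. We ask how much uncertainty such a control can tolerate, and what is gained if $k$ compressors may react as well. For a strictly feasible nominal load, the answer is given by an explicit sequence $\Lambda_1\ge\Lambda_2\ge\cdots$ that measures how strongly the side branches amplify pressure deviations. The largest tolerable relative uncertainty is of order $1/\Lambda_{k+1}$, and a greedy choice of the $k$ compressors attains this order. The constants depend only on the pressure range and the feasibility margin. A law that adjusts all compressors from $k$ continuous measurements of the load tolerates at most $4(k+1)/\Lambda_{k+1}$. For Gaussian loads with noise level $\sigma\le 1/(1+\log\Lambda_{k+1})$, the best probability of feasibility is of order $\prod_{j>k}\min\{1,1/(\sigma\Lambda_j)\}$. Here the constants also depend on the number of consumers and on the smallest eigenvalue of the normalized covariance.

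## 1. Introduction

This paper is about the limits of compressor controls that are chosen before the gas demand is known. In [1], Gugat and Schuster add compressor stations to the passive model of [2]. For a tree with one entry and given compression ratios, they describe the feasible loads by inequalities and compute the probability that a Gaussian load is feasible. In this model the inlet pressure may depend on the load, but the ratios may not. We ask what this restriction costs, and how many compressors, and which ones, must be released from it.

Several works deal with uncertain loads in stationary networks. In [3] the authors give conditions for the feasible set to be convex or star-shaped. Probabilistic constraints with a prescribed inlet pressure are treated in [4, 5], and [5] computes one vector of ratios for all realizations of the load. Robust problems are reduced to deterministic ones in [6], with additive compressors, and in [7], by monotonicity. In [8] the authors optimize affine control policies for a linearized model and observe numerically that the variance of the state becomes cheaper to reduce as more elements react. Closest to our mechanism is [9], where pressure fluctuations in a linearized transient model carry an exponential factor given by the accumulated compression. To our knowledge, no earlier work determines the uncertainty or the probability that the best control can reach, or its dependence on the number of reacting compressors.

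We do this, up to constant factors, for the nonlinear model on any tree with one entry and a strictly feasible nominal load. Fixed ratios amplify a pressure deviation from station to station. Along a single line this does no harm, because the inlet pressure can cancel the deviation in advance. It cannot do so for two lines at once. Each reacting compressor takes care of one more line, and the tolerance is set by the worst line that remains.

In Section 2 we introduce the model. In Section 3 we define the numbers $\Lambda_j$ and prove inner and outer estimates for the feasible set.

Section 4 contains the main results. Theorem 8 gives the optimal tolerance with constants independent of the size of the network, and Corollary 9 treats an inlet pressure that is fixed in advance. Theorem 10 bounds what any control law can do with $k$ continuous measurements. Theorem 11 gives the optimal probability for Gaussian loads with small noise.

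Section 5 contains examples. In one of them, a fork with five stations on each branch, no fixed ratios tolerate a load uncertainty of 1%, while one reacting compressor suffices for 7%.

Some of our tools come from other fields. Solving an expanding recursion backwards is the basic idea of shadowing [10]. The ranking of branches follows the elder rule of persistent homology [11]. The Borsuk–Ulam theorem is used as in the theory of nonlinear widths [12], and our product formula is a static analogue of the data-rate theorem [13].

## 2. Mathematical Modeling

### 2.1. Model Description

Let $G=(\mathcal V^+,\mathcal E)$ be a tree with nodes $0,\dots,n$ whose edges point away from the entry $0$. Every edge is either a pipe ($e\in\mathcal E_F$) or a compressor ($e\in\mathcal E_C$). For $e=(v,w)$, let $T_e$ consist of $w$ and all nodes downstream of $w$. A load $b\in\mathbb R^n_{\ge0}$ causes the flows $q_e(b)=\sum_{x\in T_e}b_x$. The loss in a pipe is $d_e(b)=\phi_e\,q_e(b)^2$, where $\phi_e\ge0$.

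We work with squared pressures $\pi=p^2$ and with bounds $0<\pi^{\min}\le\pi^{\max}$, which may vary from node to node.

**Definition 1.** A *state* for $b$ is a vector $\pi\in[\pi^{\min},\pi^{\max}]$ with

$$\pi_v-\pi_w=d_e(b)\quad\text{for } e=(v,w)\in\mathcal E_F,\qquad \pi_w\ge\pi_v\quad\text{for }(v,w)\in\mathcal E_C. \tag{1}$$

The quotients $\pi_w/\pi_v$ on the compressors are its *ratios*. For a control $u\in[1,\infty)^{\mathcal E_C}$ and a set $S\subseteq\mathcal E_C$ of *reacting* compressors, $M(u,S)$ is the set of loads that have a state whose ratios agree with $u$ outside $S$.

These sets are closed, and $M(u,\emptyset)$ is the feasible set of [1]. We put

$$\kappa=\frac{\max_v\pi_v^{\max}}{\min_v\pi_v^{\min}}.$$

### 2.2. Uncertainty in the Loads

We fix a nominal load $\mu\ge0$, $\mu\neq0$. Throughout the paper we assume that $\mu$ is *strictly feasible*: there are $\gamma\in(0,1)$ and a state $\pi^\circ$ for $\mu$ with

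$$\pi^{\min}\le(1-\gamma)\pi^\circ\qquad\text{and}\qquad \pi^\circ_w\ge(1+\gamma)\pi^\circ_v\quad\text{for all }(v,w)\in\mathcal E_C. \tag{2}$$

For $\varepsilon\in[0,1]$ let $B_\varepsilon=\{b: |b_v-\mu_v|\le\varepsilon\mu_v\text{ for all }v\}$. For an integer $k\ge0$ we consider three quantities.

(i) The *tolerance* $\varepsilon_k$ is the supremum of all $\varepsilon\in[0,1]$ such that $B_\varepsilon\subseteq M(u,S)$ for some $u$ and some $S$ with $|S|\le k$.

(ii) The *tolerance with $k$ measurements* $\hat\varepsilon_k$ is the supremum of all $\varepsilon\in[0,1]$ for which there are a continuous map $\Psi:B_\varepsilon\to\mathbb R^k$ and an arbitrary map $U:\Psi(B_\varepsilon)\to[1,\infty)^{\mathcal E_C}$ with

$$b\in M(U(\Psi(b)),\emptyset)\qquad\text{for all }b\in B_\varepsilon .$$

Here all compressors react, but they share only $k$ numbers about the load.

(iii) Call the nodes with $\mu_v>0$ *consumers*, and let $N$ be their number. Let $\xi\sim\mathcal N(0,R)$ in $\mathbb R^N$, where $R$ has diagonal entries at most $1$ and eigenvalues at least $\nu>0$. Put $b_v=\mu_v(1+\sigma\xi_v)$ at the consumers and $b_v=0$ elsewhere. The *optimal probability* is

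$$P_k(\sigma)=\sup_{u,\ |S|\le k}\mathbb P\big(b\in M(u,S)\big).$$

## 3. Gains and the Structure of the Feasible Set

As in [1], we delete the compressors and obtain subtrees, which we call *blocks*. The node of a block that is closest to the entry is its *inlet*. Let $W(v)$ consist of the inlet of the block of $v$ and all nodes downstream of that inlet. Let $D_v(b)$ be the sum of the losses on the path from $0$ to $v$. Then (1) says that $\pi+D(b)$ is constant on blocks and does not decrease along compressors. We set

$$\bar\pi_v=\min_{w\in W(v)}\big(\pi_w^{\max}+D_w(\mu)\big)-D_v(\mu). \tag{3}$$

Lemma 3 below shows that this is the greatest state for $\mu$.

For a positive vector $\pi$, the *gain* of an edge $e=(v,w)$ is $g_e(\pi)=\pi_v/\pi_w$ if $e$ is a pipe, and $g_e(\pi)=1$ if $e$ is a compressor. We write $\Gamma_\pi(v,w)$ for the product of the gains along a directed path from $v$ to $w$. With fixed ratios and flows, a relative change of $\pi_v$ arrives at $w$ multiplied by this factor. We abbreviate $\bar g_e=g_e(\bar\pi)$ and $\bar\Gamma=\Gamma_{\bar\pi}$.

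**Definition 2.** The *height* of a compressor $c=(v,r)$ is

$$H(c)=\max_{w\in T_c}\bar\Gamma(r,w).$$

In every block with outgoing compressors we choose one of largest height and call it the *main* compressor of the block. All others are *side* compressors. We list the heights of the side compressors as $\Lambda_1\ge\Lambda_2\ge\cdots$ and continue the list with ones. The set $S_k$ consists of the first $k$ side compressors in this order, or of all of them if there are fewer.

These data are obtained by a few passes through the tree and one sorting step. If $c=(v,r)$ lies downstream of $c'=(v',r')$, then

$$H(c')\ge\bar\Gamma(r',v)\,H(c)\ge H(c). \tag{4}$$

The first lemma shows that near the nominal load no control has much smaller gains than $\bar\pi$.

**Lemma 3.**

*(a) The vector $\bar\pi$ is a state for $\mu$, and every state $\pi$ for $\mu$ satisfies $\pi\le\bar\pi$.*

*(b) Let $c$ be a compressor and $\tau\ge1$. Let $\pi\le\pi^{\max}$ be a positive vector on $T_c$ that drops by $\tau d_e(\mu)$ along pipes and does not decrease along compressors. Then $g_e(\pi)\ge\bar g_e$ for all edges within $T_c$.*

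*(c) If $\varepsilon\le1/(6\kappa)$ and $\pi$ is a state for some $b\in B_\varepsilon$, then $g_e(\pi)\ge\bar g_e^{\,1-6\kappa\varepsilon}$ for all edges.*

*Proof.* (a) The set $W(v)$ is constant on blocks and shrinks along compressors, so $\bar\pi$ satisfies (1). Since $v\in W(v)$, we have $\bar\pi\le\pi^{\max}$. For a state $\pi$ and $w\in W(v)$,

$$\pi_v+D_v(\mu)\le\pi_w+D_w(\mu)\le\pi_w^{\max}+D_w(\mu).$$

Hence $\pi\le\bar\pi$. In particular $\bar\pi\ge\pi^\circ\ge\pi^{\min}$.

(b) For $v\in T_c$ we have $W(v)\subseteq T_c$, so the same argument gives $\pi/\tau\le\bar\pi$ on $T_c$. For a pipe $e=(v,w)$ it follows that $g_e(\pi)=1+\tau d_e(\mu)/\pi_w\ge\bar g_e$.

(c) Let $r$ be the inlet of the block of $v$, and let $w$ attain the minimum in (3). Then $\pi_r\le\pi_w^{\max}+D_w(b)-D_r(b)\le(1+\varepsilon)^2\bar\pi_r$. Therefore

$$\pi_v\le(1+\varepsilon)^2\bar\pi_r-(1-\varepsilon)^2(\bar\pi_r-\bar\pi_v)\le(1+4\kappa\varepsilon)\bar\pi_v .$$

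For every pipe this gives

$$g_e(\pi)-1\ge\frac{(1-\varepsilon)^2}{1+4\kappa\varepsilon}(\bar g_e-1)\ge(1-6\kappa\varepsilon)(\bar g_e-1).$$

The claim follows from $1+s(g-1)\ge g^s$ for $s\in[0,1]$. □

Next we show that $k$ reacting compressors can shift the list $(\Lambda_j)$ by at most $k$ places. Two compressors $c,c'$ are *unrelated* if $T_c\cap T_{c'}=\emptyset$. Given $S$, a compressor is *untouched* if neither it nor any compressor downstream of it belongs to $S$.

For an edge $a$, consider the directed paths that start with $a$, avoid $S$, and end with an untouched compressor $c$. Let $H_S(a)$ be the largest height $H(c)$ that occurs, or $1$ if there is no such path. At every node with outgoing edges we call one outgoing edge with largest $H_S$ *leading* and the others *trailing*.

**Lemma 4.**

*(a) If $\Lambda_m>1$, there are $m+1$ pairwise unrelated compressors of height at least $\Lambda_m$. In particular $m<N$.*

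*(b) If $|S|\le k$, $J\ge1$ and $\Lambda_{k+J}>1$, there are distinct trailing edges $a_1,\dots,a_J$ with $H_S(a_j)\ge\Lambda_{k+j}$.*

*Proof.* In a rooted tree, the number of leaves is $1+\sum(i-1)$, where $i$ runs through the outdegrees of the other nodes.

(a) Contract every block to a node. By (4), the compressors of height at least $\Lambda_m$ form a subtree that contains the root. If $i\ge1$ of them leave a block, exactly $i-1$ of these are side compressors. So the subtree has at least $m+1$ leaves, and we take the compressors that enter them. Each has a consumer downstream, because its height exceeds $1$.

(b) It suffices to find, for each $j\le J$, at least $j$ trailing edges with $H_S\ge\Lambda_{k+j}$. Take $k+j+1$ compressors as in (a) and discard those that are not untouched, say $i$ of them. They account for at least $i$ elements of $S$, none of which lies on a path from $0$ to a remaining compressor. The union of these paths thus contains at most $k-i$ elements of $S$. Deleting them leaves at most $k-i+1$ components.

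Suppose a component contains $\ell\ge1$ of the remaining compressors. The paths from its top node to these compressors form a tree with $\ell$ leaves, all of whose edges satisfy $H_S\ge\Lambda_{k+j}$. At least $\ell-1$ of these edges are trailing. In total we get at least $(k+j+1-i)-(k-i+1)=j$ such edges. □

The following lemma compares two loads that are served by the same control. We put

$$\beta=\frac{\kappa-1}{\kappa+1},\qquad\theta(\rho)=\frac{2\rho}{1+\rho^2}.$$

On $[-1,1]$ the function $\theta$ is odd and increasing, and $|\rho|\le|\theta(\rho)|\le1$. Given two loads $b^\pm$, we say that an edge $e$ has *deviation* $\rho\in[-1,1]$ if $q_e(b^\pm)=(1\pm\rho)q_e(\mu)$.

**Lemma 5.** *Let $b^\pm\in M(u,S)$ with corresponding states $\pi^\pm$, and put $z_v=(\pi_v^+-\pi_v^-)/(\pi_v^++\pi_v^-)$.*

*(a) If $e=(v,w)\notin S$ has deviation $\rho$, then $|z_v-\theta(\rho)|\le|z_w-\theta(\rho)|$.*

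*(b) If $c=(v,r)$ is untouched and all edges within $T_c$ have deviation $\rho$, then*

$$|z_r-\theta(\rho)|\le\frac{\beta+|\theta(\rho)|}{H(c)}\le\frac2{H(c)} .$$

*Proof.* Let $\pi=(\pi^++\pi^-)/2$. For a pipe $e=(v,w)$ with deviation $\rho$, the sum and the difference of the two pipe equations give

$$\pi_v-\pi_w=(1+\rho^2)d_e(\mu),\qquad z_v\pi_v-z_w\pi_w=2\rho\, d_e(\mu).$$

Hence

$$z_w-\theta(\rho)=g_e(\pi)\,\big(z_v-\theta(\rho)\big). \tag{5}$$

On a compressor outside $S$ we have $z_v=z_w$, so (5) holds there too. Since $g_e(\pi)\ge1$, this proves (a).

For (b), Lemma 3(b) with $\tau=1+\rho^2$ gives a node $w\in T_c$ with $\Gamma_\pi(r,w)\ge H(c)$. We apply (5) along the path from $r$ to $w$ and use $|z_w|\le\beta$. □

We now construct good controls. The construction also covers boxes that are too large for a single control, which we will need for random loads.

**Theorem 6.** *Let $A=9\kappa/\gamma$, $0<\varepsilon\le\gamma/(6A)$ and $s=1+3A\varepsilon$. Call a side compressor $c$ long if $6A\varepsilon H(c)^s>1$, and short otherwise. Then $B_\varepsilon$ is covered by at most*

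$$\prod_{c\ \mathrm{long},\ c\notin S_k}44A\varepsilon\,H(c)^s \tag{6}$$

*sets of the form $M(u,S_k)$. If the product is empty, one control suffices, and the states can be chosen to depend continuously on $b\in B_\varepsilon$.*

*Proof.* Put $\lambda=(1-\varepsilon)^2/(1+\varepsilon)^2$. The bound on $\varepsilon$ gives

$$\lambda\ge1-4\varepsilon,\qquad 1/\lambda\le1+5\varepsilon,\qquad 18\kappa\varepsilon=2\gamma A\varepsilon\le\gamma/3 .$$

*Step 1: zones and spines.* Deleting the long compressors splits $G$ into subtrees, which we call *zones*. The *spine* of a zone is the directed path that starts at its top node, passes through the main compressor of each block it meets, and ends at the inlet of a block without a main compressor.

Let $v$ be a node of the zone, and let $x(v)$ be the last spine node on the path to $v$. Either $v$ lies in the block of $x(v)$, or the path from $x(v)$ to $v$ leaves this block through a short side compressor. By (4), the first case applies whenever a long compressor starts at $v$.

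*Step 2: a reference vector.* Let $t=5\kappa\varepsilon/\gamma<1$ and $\tilde\pi=(1-t)\bar\pi+t\pi^\circ$. This is a state for $\mu$. On a compressor $(v,w)$, assumption (2) gives $\tilde\pi_w-\tilde\pi_v\ge t\gamma\pi_v^\circ\ge5\varepsilon\tilde\pi_v$. So the ratios of $\tilde\pi$ are at least $1/\lambda$.

Put $d^*_e=(1+\varepsilon)^2d_e(\mu)$ on spine pipes and $d^*_e=(1-\varepsilon)^2d_e(\mu)$ on all other pipes. Define $\pi^*_r=(1-\varepsilon)^2\tilde\pi_r$ at every inlet $r$, and let $\pi^*$ drop by $d_e^*$ along each pipe. For $v$ in the block of $r$,

$$(1-4\kappa\varepsilon)\tilde\pi_v\le(1+\varepsilon)^2\tilde\pi_v-4\varepsilon\tilde\pi_r\le\pi_v^*\le(1-\varepsilon)^2\tilde\pi_v .$$

Hence $\pi^*$ and its ratios $u^*$ satisfy

$$(1-A\varepsilon)\bar\pi\le\pi^*\le\bar\pi,\qquad u^*\ge1/\lambda. \tag{7}$$

Write $g_e^*$ and $\Gamma^*$ for the gains of $\pi^*$. Since $(1+\varepsilon)^2/(1-A\varepsilon)\le s$, we have $g_e^*\le1+s(\bar g_e-1)\le\bar g_e^{\,s}$. Thus

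$$\Gamma^*\le\bar\Gamma^{\,s}\ \text{ on all paths},\qquad \Gamma^*\le2\kappa\ \text{ on paths within a block}. \tag{8}$$

*Step 3: one zone.* Fix $b\in B_\varepsilon$. We look for a state of the form $\pi_v=z_v\pi_v^*$. On a compressor $(v,w)$ with ratio $u^*$, the condition is $z_w=z_v$. On a pipe $e=(v,w)$, equation (1) reads

$$z_w-\tau_e=g_e^*\,(z_v-\tau_e), \tag{9}$$

where $\tau_e=d_e(b)/d_e^*$, and $\tau_e=1$ if $d_e^*=0$. We have $\tau_e\in[\lambda,1]$ on spine pipes and $\tau_e\in[1,1/\lambda]$ on the others.

In each zone, let $z^0$ be the solution that equals $1$ at the *end* of the spine. By (9), $z^0_v$ is a convex combination of $z^0_w$ and $\tau_e$. Going backwards, we get $z^0\in[\lambda,1]$ on the whole spine.

Off the spine we go forwards. There (9) shows that $z_v^0\le1$ implies $z_w^0\le1$, and that $1/\lambda-z_w^0\le g_e^*(1/\lambda-z_v^0)$. As $1/\lambda-\lambda\le9\varepsilon$, we obtain

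$$0\le1-z_v^0\le9\varepsilon\,\Gamma^*(x(v),v). \tag{10}$$

By (8), the right side is at most $18\kappa\varepsilon$ if $v$ lies in the block of $x(v)$. Otherwise it is at most $18\kappa\varepsilon H(c)^s$ for a short compressor $c$. In both cases it is at most $\gamma/3$.

*Step 4: joining the zones.* In the zone of the entry we take $z=z^0$, and then we proceed downstream. Let $c=(v,r)$ be a long compressor, and suppose that $z_v\in(0,1]$ is already defined. Put

$$\delta_c=\frac{\gamma}{3H(c)^s}.$$

We give $c$ the ratio $\omega_cu_c^*$, so that $z_r=\omega_cz_v$. Note that $z_r^0/z_v\ge\lambda$. If $c\in S_k$, we take $\omega_c=z_r^0/z_v$. If $c\notin S_k$, we round this number down to the grid $\lambda+\delta_c\mathbb N_0$. In both cases the ratio is at least $1$ by (7), and $0\le z_r^0-z_r\le\delta_c$.

In the zone of $r$, the solution with this value $z_r$ satisfies

$$0\le z_w^0-z_w\le\delta_c\,\Gamma^*(r,w)\le\gamma/3. \tag{11}$$

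So $1-2\gamma/3\le z\le1$ everywhere. With (7) and (2) we get

$$\pi^{\max}\ge\pi\ge(1-2\gamma/3)(1-\gamma/6)\,\bar\pi\ge(1-\gamma)\pi^\circ\ge\pi^{\min}.$$

Thus $\pi$ is a state for $b$. If no rounding occurs, then $z=z^0$, which is continuous in $b$.

*Step 5: counting.* Outside $S_k$, the ratios depend on $b$ only through the rounded numbers $\omega_c$. Let $c=(v,r)$ be long, so that $\delta_c<2\gamma A\varepsilon=18\kappa\varepsilon$. If the zone of $v$ is entered through $c'=(v',r')$, then (11), (8) and (4) give

$$z_v^0-z_v\le\delta_{c'}\bar\Gamma(r',v)^s\le\delta_c .$$

In the zone of the entry this difference is zero. Step 1 and (10) now yield $z_v\ge1-36\kappa\varepsilon$. Since also $z_v\ge1/3$,

$$0\le\omega_c-\lambda\le(1/z_v-1)+(1-\lambda)\le112\kappa\varepsilon .$$

Hence the number of grid values that occur at $c$ is at most

$$1+112\kappa\varepsilon/\delta_c\le1+38A\varepsilon H(c)^s\le44A\varepsilon H(c)^s .$$

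This proves (6). □

The counterpart of Theorem 6 is a bound on the volume of a single feasible set.

**Lemma 7.** *Let $|S|\le k$, $J\ge1$, $\Lambda_{k+J}\ge4$ and $0<\varepsilon\le1/(12\kappa)$. For every control $u$, the set of $y\in[-\varepsilon,\varepsilon]^N$ for which the load $b_v=\mu_v(1+y_v)$ belongs to $M(u,S)$ has Lebesgue measure at most*

$$C_N\,\varepsilon^{N-J}\prod_{j=1}^J\Lambda_{k+j}^{-1+6\kappa\varepsilon},$$

*where $C_N$ depends only on $N$.*

*Proof.* Take $a_1,\dots,a_J$ from Lemma 4(b), and let $x_j$ be the node at which $a_j$ starts. There are two directed paths $Q_j,Q_j'$ from $x_j$ that avoid $S$ and have gain at least $\Lambda_{k+j}$ with respect to $\bar\pi$. The first starts with $a_j$ and the second with the leading edge at $x_j$.

For such a path $Q$, from $x$ to $w$, define

$$F_Q(b)=\sum_{e\in Q\cap\mathcal E_F}\frac{d_e(b)}{U_e},$$

where $U_e$ is the product of the entries of $u$ on $Q$ before $e$. Since the gain of $Q$ exceeds $1$, we have $F_Q>0$ whenever all consumers have positive load. If $b\in M(u,S)$ with state $\pi$, then following (1) along $Q$ gives

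$$F_Q(b)=\pi_x\big(1-1/\Gamma_\pi(x,w)\big).$$

Put $\delta_j=\Lambda_{k+j}^{-1+6\kappa\varepsilon}\le1/2$. By Lemma 3(c), every $b\in M(u,S)\cap B_\varepsilon$ satisfies

$$|\Phi_j|\le-\tfrac12\log(1-\delta_j)\le\delta_j,\qquad\text{where }\ \Phi_j=\tfrac12\log\big(F_{Q_j}/F_{Q_j'}\big). \tag{12}$$

We regard $\Phi_j$ as a function of $\eta\in\mathbb R^N$, where $\eta_v=\log(1+y_v)$. Let $\chi_i$ be the indicator vector of the consumers in $T_{a_i}$. Adding $t\chi_i$ to $\eta$ multiplies the flows on $a_i$ and downstream of it by $\exp(t)$. The only other flows that change lie on the path from $0$ to $x_i$. Consequently

$$\Phi_j(\eta+t\chi_j)=\Phi_j(\eta)+t .$$

Now let $i\ne j$, and suppose that $x_i$ is not strictly downstream of $x_j$. If $x_j\in T_{a_i}$, both $F_{Q_j}$ and $F_{Q_j'}$ are multiplied by $\exp(2t)$. Otherwise neither changes, because $a_i$ is neither $a_j$ nor a leading edge. In both cases $\Phi_j(\eta+t\chi_i)=\Phi_j(\eta)$.

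Order the indices by decreasing distance of $x_j$ from the entry. For fixed $\eta'$, the function $\Phi_j(\eta'+\sum_it_i\chi_i)$ is then $t_j$ plus a function of the earlier $t_i$. In particular, the $\chi_i$ are linearly independent. By Fubini's theorem, the set of $t\in\mathbb R^J$ that satisfy (12) has measure at most $\prod_j2\delta_j$.

Complete the $\chi_i$ to a basis with $N-J$ unit vectors. For given $N$, only finitely many such bases exist. So the determinant is bounded in terms of $N$, and on the set $\|\eta\|_\infty\le2\varepsilon$ the remaining $N-J$ coordinates are at most $\varepsilon$ times a constant depending on $N$. We integrate over these coordinates. The Jacobian of $\eta\mapsto y$ is at most $2^N$ on the set in question, which completes the proof. □

## 4. Optimal Tolerance and Optimal Probability

*Optimization with Bounded Loads.* We first determine the tolerance. The constants do not depend on $k$ or on the numbers of nodes, consumers and compressors.

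**Theorem 8.** *For every tree with one entry that satisfies (2) and every $k\ge0$,*

$$\frac{\gamma^2}{72\kappa}\cdot\frac1{\Lambda_{k+1}}\ \le\ \varepsilon_k\ \le\ \frac2{\Lambda_{k+1}} . \tag{13}$$

*The lower bound is achieved with the reacting set $S_k$. Moreover,*

$$\frac{2\varepsilon_k}{1+\varepsilon_k^2}\,(\Lambda_{k+1}-1)\le\frac{\kappa-1}{\kappa+1}. \tag{14}$$

*Proof.* Write $\Lambda=\Lambda_{k+1}$. We apply Theorem 6 with $\varepsilon=\gamma/(8A\Lambda)$, which is the left side of (13). Since $(\log\Lambda)/\Lambda\le1/2$,

$$6A\varepsilon\Lambda^s=\tfrac34\gamma\,\Lambda^{3\gamma/(8\Lambda)}\le\tfrac34\exp(3/16)<1 .$$

So all side compressors outside $S_k$ are short, and one control covers $B_\varepsilon$.

For the upper bounds we may assume $\Lambda>1$. Let $B_\varepsilon\subseteq M(u,S)$ with $|S|\le k$. By Lemma 4(b) there is a node $x$ with a trailing edge $a$ and a leading edge $a'$ such that $H_S(a')\ge H_S(a)\ge\Lambda$. Let $b^\pm$ equal $(1\pm\varepsilon)\mu$ on $T_a$, $(1\mp\varepsilon)\mu$ on $T_{a'}$, and $\mu$ elsewhere.

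We apply Lemma 5(b) at the two untouched compressors, and Lemma 5(a) on the paths back to $x$. With $\theta=\theta(\varepsilon)$ this gives

$$|z_x-\theta|\le\frac{\beta+\theta}{\Lambda},\qquad|z_x+\theta|\le\frac{\beta+\theta}{\Lambda}.$$

Hence $\varepsilon\le\theta\le(\beta+\theta)/\Lambda\le2/\Lambda$, which proves both upper bounds. □

In particular, a single line has $\Lambda_1=1$. It tolerates the uncertainty $\gamma^2/(72\kappa)$ with fixed ratios, however many stations it has. The next result shows that the free inlet pressure plays the role of one reacting compressor.

**Corollary 9.** *Assume (2). Define $\varepsilon_k^{\mathrm{fix}}$ like $\varepsilon_k$, but with $\pi_0$ chosen in advance together with $u$. Let $\Lambda_0$ be the largest height of a compressor, or $1$ if there is none. Then*

$$\frac{\gamma^2}{72\kappa}\cdot\frac1{\Lambda_k}\le\varepsilon_k^{\mathrm{fix}}\le\frac2{\Lambda_k}.$$

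*Proof.* If there are compressors, the main compressor of the block of $0$ has height $\Lambda_0$ by (4). We count it as a side compressor, which puts $\Lambda_0$ in front of the list. The proof of Theorem 6 remains valid, since it only needs at most one main compressor per block. The first spine is now the single node $0$, so $\pi_0=\pi_0^*$ for all loads. The lower bound follows as in Theorem 8.

For the upper bound let $\Lambda_k>1$. There are $k+1$ unrelated compressors of height at least $\Lambda_k$, and we repeat the proof of Lemma 4(b) with $j=0$. If two remaining compressors share a component, there is a trailing edge with $H_S\ge\Lambda_k$, and we argue as in Theorem 8. Otherwise every component contains one of them, including the component of the entry. For $b^\pm=(1\pm\varepsilon)\mu$ we then have $z_0=0$, and Lemma 5 gives $\varepsilon\le\theta(\varepsilon)\le2/\Lambda_k$. □

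One might hope to do much better by adjusting all compressors from a few aggregated quantities, such as regional demands. The next theorem limits this possibility. We use the Borsuk–Ulam theorem [14]: a continuous map from a sphere about the origin of a $(k+1)$-dimensional normed space to $\mathbb R^k$ takes the same value at some pair of opposite points.

**Theorem 10.** *Assume (2). For all integers $k,j\ge0$,*

$$\frac{\gamma^2}{72\kappa}\cdot\frac1{\Lambda_{k+1}}\ \le\ \hat\varepsilon_k\ \le\ \frac{4\big(1+\lceil k/(j+1)\rceil\big)}{\Lambda_{k+1+j}} .$$

*In particular, $\hat\varepsilon_k\le4(k+1)/\Lambda_{k+1}$ and $\hat\varepsilon_k\le8/\Lambda_{2k+1}$.*

By Theorem 8, the last bound says that $2k$ reacting compressors match every law with $k$ measurements, up to a factor that depends only on $\kappa$ and $\gamma$.

*Proof.* For the lower bound we take as measurements the ratios on $S_k$ from the proof of Theorem 8. They are continuous by Theorem 6.

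For the upper bound put $\Lambda=\Lambda_{k+1+j}$, $K=k+2+j$ and $L=1+\lceil k/(j+1)\rceil$. We may assume $\Lambda>1$. Let $\Psi$ and $U$ be admissible for some $\varepsilon>0$. Take $K$ unrelated compressors of height at least $\Lambda$, with end nodes $r_1,\dots,r_K$. Let $\mathcal T$ be the union of the paths from $0$ to these nodes. All its edges carry positive nominal flow.

*A family of loads.* We extend given values $\rho_{r_1},\dots,\rho_{r_K}$ linearly to all nodes. At any other node $v$ of $\mathcal T$, let $\rho_v$ be the mean of the values $\rho_w$ over the edges $e=(v,w)$ of $\mathcal T$, weighted by $q_e(\mu)$. A node outside $\mathcal T$ receives the value of the last node of $\mathcal T$ on its path from $0$. Put $b_v^\pm=(1\pm\rho_v)\mu_v$. If all $|\rho_{r_i}|\le\varepsilon$, then $b^\pm\in B_\varepsilon$, and induction from the leaves shows that every edge $(v,w)$ has deviation $\rho_w$.

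*Two loads with the same control.* A *fork* is a node with at least two outgoing edges in $\mathcal T$, and its *level* is the number of forks strictly upstream of it. There is one fork of level $0$, and there are at most $K-2=k+j$ others. Since $k+j<(j+1)L$, some residue class modulo $L$ contains the levels of at most $j$ of these others. We mark them, and we also mark the fork of level $0$. For each $r_i$, one of the last $L$ forks before $r_i$ is marked.

We impose $\rho_v=0$ at the marked forks. These are at most $j+1$ linear conditions, so their solution space contains a subspace of dimension $k+1$. We apply the Borsuk–Ulam theorem to $\rho\mapsto\Psi(b^+)$ on the sphere $\max_i|\rho_{r_i}|=\varepsilon$ of this subspace. We obtain a point $\rho$ with $\Psi(b^+)=\Psi(b^-)$. Both loads then belong to the same set $M(u,\emptyset)$.

*The estimate.* Take $z$ from Lemma 5 and write $\theta_v=\theta(\rho_v)$. We claim that $|z_v-\theta_v|\le2/\Lambda$ on $\mathcal T$. At the nodes $r_i$ this is Lemma 5(b). If it holds at all successors $w$ of $v$ in $\mathcal T$, then Lemma 5(a) gives $|z_v-\theta_w|\le2/\Lambda$ for each of them. Since $\theta_v$ lies between the smallest and the largest $\theta_w$, the claim follows at $v$.

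Thus $|\theta_v-\theta_w|\le4/\Lambda$ on every edge $(v,w)$ of $\mathcal T$, and $\theta_v=\theta_w$ unless $v$ is a fork. Going from the last marked fork to $r_i$, we get $|\rho_{r_i}|\le|\theta_{r_i}|\le4L/\Lambda$ for all $i$. Hence $\varepsilon\le4L/\Lambda$. □

*Optimization with Random Loads.* For bounded loads only the highest remaining side compressor matters. In the probability, all of them contribute.

**Theorem 11.** *Assume (2), and let the load be Gaussian as in Section 2.2. There is a constant $C$, depending only on $N,\nu,\kappa,\gamma$, such that for all $k\ge0$ and $0<\sigma\le1/(1+\log\Lambda_{k+1})$,*

$$\frac1C\prod_{j>k}\min\Big\{1,\frac1{\sigma\Lambda_j}\Big\}\ \le\ P_k(\sigma)\ \le\ C\prod_{j>k}\min\Big\{1,\frac1{\sigma\Lambda_j}\Big\}. \tag{15}$$

*Moreover, for all $\sigma>0$,*

$$P_k(\sigma)\ge1-2N\exp\Big(-\frac12\Big(\frac{\gamma^2}{72\kappa\,\sigma\Lambda_{k+1}}\Big)^2\Big). \tag{16}$$

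*Both lower bounds are achieved with the reacting set $S_k$.*

*Proof.* Inequality (16) follows from Theorem 8 and the Gaussian tail bound

$$\mathbb P(\|\xi\|_\infty\ge t)\le2N\exp(-t^2/2). \tag{17}$$

Let $\Pi$ be the product in (15). We have $\sigma\le1$ and $\sigma\log\Lambda_j\le1$ for $j>k$. By Lemma 4(a), fewer than $N$ of the $\Lambda_j$ exceed $1$.

*Lower bound.* We apply Theorem 6 with $\varepsilon=\gamma\sigma/(6A)$, so that $s-1\le\sigma/2$. Long compressors have height greater than $1$, and each factor in (6) is at most $\frac{44}6\exp(1/2)\,\sigma H(c)\le13\sigma H(c)$. Thus $B_\varepsilon$ is covered by at most $13^N/\Pi$ sets $M(u,S_k)$. One of them has probability at least

$$13^{-N}\,\Pi\cdot\mathbb P\big(\|\xi\|_\infty\le\gamma/(6A)\big).$$

The eigenvalues of $R$ lie in $[\nu,N]$, so the last factor has a positive lower bound depending only on $N,\nu,\kappa,\gamma$.

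*Upper bound.* Fix $u$ and $S$ with $|S|\le k$. Let $J$ be the number of indices $j>k$ with $\sigma\Lambda_j\ge4$, and put $\Pi'=\prod_{j=1}^J(\sigma\Lambda_{k+j})^{-1}$. Then $\Pi'\le4^N\Pi$, so it suffices to bound the probability by a constant times $\Pi'$. This is trivial for $J=0$.

Let $J\ge1$ and $I=\lfloor1/(12\kappa\sigma)\rfloor$. For $1\le i\le I$ we use Lemma 7 with $\varepsilon=i\sigma$. The vectors $\xi$ with $\|\xi\|_\infty\le i$ that give a load in $M(u,S)$ form a set of measure at most $C_N\,i^N\exp(6\kappa Ni)\,\Pi'$. For $\|\xi\|_\infty\ge i-1$, the density of $\xi$ is at most $\nu^{-N/2}\exp(-(i-1)^2/(2N))$. With (17) we obtain

$$\mathbb P\big(b\in M(u,S)\big)\le C_N\nu^{-N/2}\,\Pi'\sum_{i\ge1}i^N\exp\Big(6\kappa Ni-\frac{(i-1)^2}{2N}\Big)+2N\exp(-I^2/2).$$

The series converges. Finally,

$$\Pi'\ge\Lambda_{k+1}^{-N}\ge\exp(-N/\sigma)\ge\exp\big(-12\kappa N(I+1)\big),$$

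so $\exp(-I^2/2)/\Pi'$ is bounded in terms of $N$ and $\kappa$. □

Consider a probabilistic constraint $\mathbb P(b\in M(u,S))\ge\alpha$ with $\alpha\in(0,1)$ and $|S|\le k$. By (16), it can be met once $\sigma\Lambda_{k+1}$ is small enough in terms of $\alpha,N,\kappa,\gamma$. In the range of $\sigma$ covered by (15), it cannot be met if $\sigma\Lambda_{k+1}>C/\alpha$.

## 5. Examples

*Example 1.* We build a tree from *sections*, each consisting of a compressor followed by a pipe. The pressure bounds are 40 and 70 bar at all nodes. Every pipe is sized so that the nominal flow lowers the pressure from 70 to 50 bar, that is, $d_e(\mu)=2400\ \mathrm{bar}^2$. Then $\kappa=49/16$. The state with 70 bar after each compressor and 50 bar elsewhere satisfies (2) with $\gamma=0.36$. Every pipe has gain $\bar g_e=1.96$.

Remove a longest directed path of sections, then a longest one from what remains, and so on. If these paths have $m_0\ge m_1\ge\cdots$ sections, then $\Lambda_j=1.96^{m_j}$, where $m_j=0$ once the tree is exhausted. So $\varepsilon_k$ is of order $1.96^{-m_{k+1}}$, with absolute constants. The length $m_0$ of the main line plays no role.

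*Example 2.* We specialize Example 1 to two branches of $m$ sections that start at the entry, with one consumer at the end of each. Then $\Lambda_1=1.96^m$ and $\Lambda_2=1$. Inequality (14) gives the bounds on $\varepsilon_0$ in Table 1.

Now let the first compressor of the second branch react. We have $4900-1.07^2\cdot2400=2152.24$, and we fix all other ratios at $u=4900/2152.24$. For loads $(1+y_i)\mu_i$ with $|y_i|\le0.07$, put

$$t_i=(1+y_i)^2/1.07^2\in[0.755,1].$$

On branch $i$ let the squared pressures alternate between $4900\,t_i$ and $2152.24\,t_i\ge1600$, and put $\pi_0=2152.24\,t_1$. The reacting compressor has the ratio $u\,t_2/t_1>1$. This is a state, so $\varepsilon_1\ge0.07$ for every $m$.

TABLE 1: Proven bounds on the tolerance in Example 2.

| Stations per branch | 3 | 5 | 8 | 10 |
|---|---|---|---|---|
| Fixed ratios: $\varepsilon_0\le$ | 3.9% | 0.91% | 0.12% | 0.031% |
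| One reacting compressor: $\varepsilon_1\ge$ | 7% | 7% | 7% | 7% |

This example also shows that (15) needs a restriction on $\sigma$. With all ratios equal to $1$, every nonnegative load with $2400\,m(1+y_i)^2\le3300$ for $i=1,2$ is feasible. For fixed $\sigma$ and $R$, these small loads have probability of order $1/m$, whereas the product in (15) decays like $1.96^{-m}$.

## 6. Conclusion

For trees with one entry and a strictly feasible nominal load, we have shown that one sorted list of branch gains governs the price of fixing compression ratios in advance. Up to constant factors, it gives the tolerable uncertainty and, for a given number of consumers and small Gaussian noise, the optimal probability of feasibility. It also says which compressors should react. On a network with two long branches, a probabilistic constraint with fixed ratios can be unsatisfiable even though the network has ample capacity.

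We have not optimized the constants, and we leave open whether the factor $k+1$ in Theorem 10 is needed. Our proofs use that the load alone determines the flows and that all flows point away from one entry. Networks with cycles or several entries, as well as transient flow, need further ideas.
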